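# Recovering a Convex Edge of a Piecewise Lipschitz Image at Its Own Optimal Rate from Noisy Tomographic Data

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* X-ray transform, edge detection, support function, local minimax risk, adaptive estimation.

## Abstract

The line integrals of an image in $\mathbb R^d$, $d\ge2$, are observed in Gaussian white noise of small level $\sigma$. The image is Lipschitz except for a jump, of size bounded above and below, across the boundary of a convex body $G$. The body contains a ball of fixed radius and stays away from the border of the field of view. No smoothness or curvature is assumed.

We determine, up to constant factors, the local minimax risk at every such $G$. For the support function in a given direction, it is the depth of the cap of $G$ whose X-ray transform has norm $\sigma$. We also find the local minimax risk in all $L_p$ metrics on support functions, including the Hausdorff metric. One estimator, which uses only $\sigma$ and the constants defining the class, attains all these rates without logarithmic loss.

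## 1 Introduction

This paper is about locating the edge of an image from noisy measurements of its line integrals. In medical and industrial tomography the outline of an inclusion is often the main object of interest. Such an outline may combine rounded parts, flat faces, ridges and corners.

The way edges appear in noiseless data is described by Quinto (1993). On the statistical side, Candès and Donoho (2002) estimate a whole image with edges in $L_2$, and Abhishek, Katsevich and Webber (2025) study edge detection from discrete noisy data. The work closest to ours is that of Goldenshluger and Spokoiny (2004, 2006). They consider planar convex edges whose radius of curvature lies between two positive constants. For the support function at a point, they bound the minimax risk above and below by multiples of
$$\{\sigma^2\ln(1/\sigma)\}^{2/5}\qquad\text{and}\qquad\{\sigma^2/\ln(1/\sigma)\}^{2/5}.$$
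Their procedure is tuned to the curvature bounds, and they leave its data-driven tuning open. They also argue that the geometry of the edge determines the accuracy. Goldenshluger and Zeevi (2006) treat a related problem for blurred images.

A minimax rate over a class describes only its hardest members. How accurately can a *given* convex edge be recovered, and can this be done without knowing its shape? We answer both questions for piecewise Lipschitz images with a single convex edge, in the class of Section 2.

Cut a cap off $G$ by a hyperplane orthogonal to $u$. Let $h_G(u)$ be the depth at which the X-ray transform of the cap has norm $\sigma$. The data cannot reliably tell whether this cap is present. We prove that this is the only obstruction:

- The local minimax risk for the support function at $u$ is of order $h_G(u)$.
- In the $L_p$ metric, $1\le p<\infty$, it is of order $\|h_G\|_p$.
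- In the Hausdorff metric it is given by an explicit packing problem for caps.

The upper bounds allow unknown intensities on both sides of the edge, while the lower bounds already hold for binary images. For planar edges of pinched curvature, the results show that the lower bound displayed above is the true pointwise rate.

Assessing a procedure at each individual convex object follows Cai and Low (2015). Cai, Guntuboyina and Wei (2018) obtain pointwise local optimality for planar convex sets whose support function is itself observed with noise. Caps are a classical tool for random polytopes; see Bárány and Larman (1988) and Brunel (2019). The reciprocity between a cap and its set of normals in Lemma 2 is a form of the Mahler-type relation used by Arya, da Fonseca and Mount (2023). Iterative reshaping of a kernel appears in Hristache et al. (2001). A logarithmic gain at square-root singularities is familiar in parametric problems (Ibragimov and Has'minskii 1981).

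Section 2 sets up the problem, Section 3 defines the estimator and Section 4 states the results. Sections 5 and 6 contain examples and remarks. All proofs are in the Appendix.

## 2 Problem formulation and preliminaries

**The observation model.** Let $B$ be the closed unit ball of $\mathbb R^d$, $d\ge2$, and let $\omega$ be the uniform probability on the unit sphere. The X-ray transform is
$$(\mathcal Rf)(\theta,y)=\int f(y+s\theta)\,ds,\qquad |\theta|=1,\ y\in\theta^\perp .$$
For $d=2$ it is the Radon transform. For $f$ supported in $B$ we observe
$$Y=\mathcal Rf+\sigma W,\tag{1}$$
where $W$ is Gaussian white noise on $L_2(dy\,d\omega)$. With positive constants $a_d,b_d$ (Natterer 1986, Chapter II),
$$\|\mathcal Rq\|^2=a_d\iint\frac{q(x)q(y)}{|x-y|^{d-1}}\,dx\,dy=b_d\int\frac{|\hat q(\xi)|^2}{|\xi|}\,d\xi.\tag{2}$$
For $\varphi\in C_c^\infty(\mathbb R^d)$, pairing $Y$ with a constant multiple of $\mathcal R(|\nabla|\varphi)$ therefore gives a Gaussian statistic $Z(\varphi)$ with
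$$\mathbb EZ(\varphi)=\int f\varphi,\qquad \operatorname{Var}Z(\varphi)=c_d\,\sigma^2\int|\xi||\hat\varphi(\xi)|^2d\xi.\tag{3}$$
We take a version of $Z$ that is a random distribution, so it is linear and continuous in $\varphi$.

**Functional class.** Fix $0<r<1/4$ and $M\ge1$. Let $\mathcal G(r)$ consist of the convex bodies that lie in $(1-r)B$ and contain a ball of radius $r$. The class $\mathcal F=\mathcal F(r,M)$ consists of the images $f=f_0+f_1\mathbf 1_G$ on $B$ such that

(A) $G\in\mathcal G(r)$;

(B) $f_0$ and $f_1$ are $M$-Lipschitz on $B$, and $1\le f_1\le M$ on $\partial G$.

The constants $c>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,r,M$, and on $p$ where it occurs. Throughout, $\sigma\le\sigma_0(d,r,M)$.

**Support function and caps.** For a unit vector $u$, put $g(u)=\max_{x\in G}\langle x,u\rangle$, and let $x_u$ attain the maximum. Let $\pi=\pi_u$ be the projection onto $u^\perp$. Define
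$$\Delta_u(x)=g(u)-\langle x,u\rangle,\qquad C(u,h)=\{x\in G:\Delta_u(x)\le h\},$$
$$T(u,h)=C(u,h)-C(u,h),\qquad K(u,h)=\pi C(u,h).$$
We call $C(u,h)$ the cap of depth $h$. Let $\lambda(u,h)$ be the least width of $K(u,h)$ within $u^\perp$. We write $\operatorname{wid}_w$ for width in direction $w$ and $|\cdot|$ for volume, and we omit arguments that are clear.

We use John's ellipsoid theorem and the following elementary facts (see Schneider 1993).

(i) For $t\ge1$, $C(u,th)\subset x_u+t(C(u,h)-x_u)$. Hence $T(u,th)\subset tT(u,h)$, and $h^{-d}|C(u,h)|$ is nonincreasing in $h$.

(ii) Since $G=C(u,2)$, fact (i) gives $rhB\subset T$ for $h\le2$. Hence $\lambda\ge rh$, $K-K\subset(2/r)T$, and
$$T\subset(K-K)+[-h,h]u\subset(3/r)T.$$

(iii) If $\bar x$ is the centroid of $C$, then $\bar x+T/(d+1)\subset C$. In particular $|C|\asymp|T|\asymp h|K|$. The set $C^*=(\bar x+C)/2$ satisfies $C^*+T/(2d+2)\subset C$.

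(iv) A slab of thickness $s$ orthogonal to $w$ contains at most the fraction $ds/\operatorname{wid}_wQ$ of the volume of a convex body $Q$.

**The information in a cap.** Put
$$I(u,h)=\sigma^{-2}\|\mathcal R\mathbf 1_{C(u,h)}\|^2 .$$
By (2), the set function $Q\mapsto\|\mathcal R\mathbf 1_Q\|^2$ is increasing, invariant under isometries, and homogeneous of degree $d+1$.

**Lemma 1** *For $G\in\mathcal G(r)$ and $h\le r$,*
$$\sigma^2I(u,h)\asymp|C|\int_T|x|^{1-d}dx\asymp h|C|\ln(2+\lambda/h).\tag{4}$$
*If $t\ge1$ and $th\le r$, then*
$$t\,I(u,h)\lesssim I(u,th)\le t^{d+1}I(u,h).\tag{5}$$

Directions with nearly the same cap form a *cell*:
$$A(u,h)=\big\{w:\ |w|=1,\ |\Delta_w(y)-\Delta_u(y)|\le\tfrac14\max(h,\Delta_u(y))\ \text{ for all }y\in G\big\}.$$
For $w\in A(u,h)$ and $s\ge h$, the definition gives
$$C(u,s)\subset C(w,2s),\qquad C(w,s)\subset C(u,2s),\qquad x_w\in C(u,h).\tag{6}$$
The last relation shows that disjoint caps have disjoint cells.

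**Lemma 2** *Let $G\in\mathcal G(r)$ and $h<r$.*

*(a) For $s>0$, $\ \omega\{w:\operatorname{wid}_wC(u,h)\le s\}\lesssim s^d/|C(u,h)|$.*

*(b) $\omega(A(u,h))\gtrsim h^d/|C(u,h)|$.*

*(c) Suppose that $C(u,h)$ meets $C(w,h)$, and let $v=(u+w)/|u+w|$. Then $\Delta_u+\Delta_w\le2h+2\Delta_v$ on $G$, so that $C(v,h)\subset C(u,4h)\cap C(w,4h)$. Moreover,*
$$\frac{\operatorname{wid}_wC(u,h)}{h}\lesssim\frac{|C(u,h)|}{|C(v,h)|}\lesssim\frac{I(u,h)}{I(v,h)}.$$

**The probe functional.** Put $\beta=r/(16(d+1))$. Fix a smooth $F_0\ge0$ supported in $[0,2]$, with $F_0\ge1$ on $[\beta,1]$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and put
$$F_i(t)=\beta^{-1}t\,\zeta\big(i^{-1}\log_2|t|\big),\qquad i\ge1 .$$
The last factor is the logarithmic cutoff of planar potential theory. It allows the probe to collect the logarithm in (4).

For all $i\ge0$ we have $F_i\le0$ on $(-\infty,0]$, $F_i\ge1$ on $[\beta,1]$, $|F_i|\lesssim2^i$ and $|F_i'|\lesssim1$. The support of $F_i$ lies in $[-2^{i+1},2^{i+1}]$.

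The construction involves two small constants $h_0\le r/2$ and $\kappa$, which are fixed in Lemma 3. Put
$$\Lambda=\max\{6d,1/(rh_0)\},\qquad\eta=\beta/\Lambda .$$
Let $\rho$ be a smooth radial probability density supported in the unit ball of $\mathbb R^{d-1}$. For a centered ellipsoid $D\subset u^\perp$, let $\rho_D$ be the density obtained by mapping that ball linearly onto $D$. Let $\lambda_D$ be the smallest semi-axis of $D$.

Let $i=i(D,h)$ be the largest integer $i\ge1$ with $4^ih\le\kappa\lambda_D$, or $0$ if there is none. The probe at $x\in\mathbb R^d$ is
$$\varphi_x(y)=\rho_{\eta D}\big(\pi(y-x)\big)\,h^{-1}F_i'\big(\langle y-x,u\rangle/h\big).\tag{7}$$
Call $x$ *admissible* if the cylinder $x+\eta D+[-2^{i+1}h,2^{i+1}h]u$ lies in $B$.

**Lemma 3** *The constants $h_0,\kappa$ can be chosen, depending only on $d,r,M$, so that the following holds. Let $f\in\mathcal F$, $h\le h_0$ and $D\subset\Lambda(K(u,h)-K(u,h))$.*

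*(a) Every $x\in C^*(u,h/2)$ is admissible and satisfies $\int f\varphi_x\ge3/4$.*

*(b) If $x$ is admissible and $\int f\varphi_x>1/4$, then some $y\in G$ satisfies $\pi(y-x)\in\eta D$ and $\langle y,u\rangle>\langle x,u\rangle$.*

## 3 Estimation procedure

Fix $u$. The procedure follows the cap in direction $u$ through decreasing depths. The shape found at one depth determines the probe used at the next.

Let $h_j=2^{-j}h_0$, and let $J$ be the first index with $h_J\le\sigma^2$. At step $j$ we have an ellipsoid $E_j\subset u^\perp$, with centered translate $D_j$, and an interval $V_j$. Initially $E_0$ is the unit ball of $u^\perp$ and $V_0=[-1,1]$. For $j=0,\dots,J$ do the following.

1. Use the probes (7) with $h=h_j$ and $D=D_j$ to form
$$S_j=\{x\text{ admissible}:\ \pi x\in E_j,\ \langle x,u\rangle\in V_j,\ Z(\varphi_x)\ge1/2\}.$$
Stop if $S_j$ is empty. Otherwise put $t_j=\max_{x\in S_j}\langle x,u\rangle$.
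2. Let $Q_j$ be the convex hull of $\{\pi x:x\in S_j,\ \langle x,u\rangle\ge t_j-h_j/2\}$. Stop if $Q_j$ has empty interior in $u^\perp$.
3. Let $E_{j+1}$ be the ellipsoid of least volume containing $Q_j$, dilated threefold about its center. Put $V_{j+1}=[t_j-h_{j+1},\,t_j+h_{j+1}]$.

The estimate $\hat g(u)$ is the last $t_j$ computed, or $0$ if there is none. In the plane, the search regions are rectangles.

The procedure also measures its own accuracy. Put
$$\hat I_j=\sigma^{-2}h_j^2|D_j|\,(1+i(D_j,h_j)).$$
Given $z\ge1$, let $m$ be the largest index for which $t_m$ was computed and $\hat I_0,\dots,\hat I_m\ge z$. Define the interval $\mathrm{CI}_z(u)=[t_m,t_m+h_m]$, or $[-1,1]$ if there is no such index.

## 4 Theoretical properties

**Bounds on the pointwise risk.** Define $h_G(u)$ by
$$\big\|\mathcal R\mathbf 1_{C(u,h_G(u))}\big\|=\sigma.\tag{8}$$
On $(0,r]$ the function $I(u,\cdot)$ is continuous and strictly increasing, and $h^{d+1}\lesssim\sigma^2I(u,h)\lesssim h$. Thus $h_G(u)$ is well defined, and $h_G(u)\gtrsim\sigma^2$.

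**Theorem 1** *For every $f\in\mathcal F$, every $u$ and all $t>0$,*
$$\mathbb P\{|\hat g(u)-g(u)|>t\,h_G(u)\}\lesssim e^{-ct}.$$
*For $z\ge1$, the interval $\mathrm{CI}_z(u)$ misses $g(u)$ with probability $\lesssim e^{-cz}$, and its expected length is $\lesssim z\,h_G(u)$.*

Optimality at a given $G$ refers to neighborhoods no larger than the claimed error. For a positive function $e$ on the sphere, let $\mathcal F(G,e)$ consist of the images in $\mathcal F$ whose body $G'$ satisfies
$$\{x:\Delta_u(x)\ge e(u)\text{ for all }u\}\subset G'\subset G .$$
We write $g'$ for the support function of $G'$. Infima below are over all estimators based on (1).

**Theorem 2** *For every $G\in\mathcal G(2r)$ and every $u$,*
$$\inf_{\tilde g}\sup_{\mathcal F(G,h_G)}\mathbb E|\tilde g(u)-g'(u)|\asymp h_G(u).$$
*The estimator $\hat g$, which does not depend on $G$, attains this order. The lower bound holds even if only the images $\mathbf 1_{G'}$ are allowed.*

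**Global accuracy measures.** Let $\|\cdot\|_p$ be the norm of $L_p(\omega)$, with the supremum norm for $p=\infty$. The latter gives the Hausdorff distance between convex bodies. For it, the number of poorly visible caps also matters. Define
$$\varepsilon_G=\sup\Big\{h\le r:\ \begin{array}{l}\text{for some }N\ge1\text{ there are }N\text{ disjoint caps }C(u_l,h)\\ \text{with }I(u_l,h)\le1+\ln N\text{ for every }l\end{array}\Big\}.\tag{9}$$

**Theorem 3** *For every $f\in\mathcal F$ and $1\le p<\infty$,*
$$\big(\mathbb E\|\hat g-g\|_p^p\big)^{1/p}\lesssim\|h_G\|_p,\qquad\mathbb E\|\hat g-g\|_\infty\lesssim\varepsilon_G .$$
*Moreover, $\|h_G\|_\infty\le\varepsilon_G\lesssim\sigma^{2/(d+1)}$.*

To obtain a set estimate, take a compact convex subset of $B$ whose support function is nearest to $\hat g$ in the chosen norm. This at most doubles the error.

**Theorem 4** *For every $G\in\mathcal G(2r)$ and $1\le p<\infty$,*
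$$\inf_{\tilde g}\sup_{\mathcal F(G,h_G)}\big(\mathbb E\|\tilde g-g'\|_p^p\big)^{1/p}\asymp\|h_G\|_p,\qquad\inf_{\tilde g}\sup_{\mathcal F(G,\varepsilon_G)}\mathbb E\|\tilde g-g'\|_\infty\asymp\varepsilon_G .$$
*The estimator $\hat g$ attains both orders. Both lower bounds hold even if only the images $\mathbf 1_{G'}$ are allowed.*

## 5 Examples

Formula (4) reduces the rates to the dimensions of caps. Write $\ell=\ln(1/\sigma)$. In this section constants may also depend on the body and the direction.

*Curved edges.* Suppose the principal radii of curvature lie between two positive constants. Then $|C|\asymp h^{(d+1)/2}$ and $\lambda\asymp h^{1/2}$, and the largest number of disjoint caps is of order $h^{-(d-1)/2}$. Uniformly over such bodies and all directions,
$$h_G(u)\asymp(\sigma^2/\ell)^{2/(d+3)},\qquad\varepsilon_G\asymp\sigma^{4/(d+3)}.$$

*Zero or infinite curvature.* Suppose a planar edge behaves like the graph of $|x|^\gamma$, $\gamma>1$, at the point with normal $u$. Then $\lambda\asymp h^{1/\gamma}$ and
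$$h_G(u)\asymp(\sigma^2/\ell)^{\gamma/(2\gamma+1)}.$$
For $\gamma>2$, vanishing curvature improves the rate in that direction by a power of $\sigma$.

*Polytopes.* Suppose the face exposed by $u$ has dimension $m\le d-2$. Then $|C|\asymp h^{d-m}$ and $\lambda\asymp h$, so $h_G(u)\asymp\sigma^{2/(d-m+1)}$. At the normal of a facet, $h_G(u)\asymp\sigma/\sqrt\ell$.

Vertices make every global risk of order $\sigma^{2/(d+1)}$. By Theorems 3 and 4, this is the minimax rate over all of $\mathcal F$ for every $p\in[1,\infty]$. Thus polytopes are among the hardest bodies.

*A circular cylinder in $\mathbb R^3$.* The smallest caps lie along the rims and have dimensions $h\times h\times h^{1/2}$. The number of disjoint ones is of order $h^{-1/2}$. Hence $\|h_G\|_p\asymp\sigma^{4/7}$, whereas $\varepsilon_G\asymp(\sigma^2\ell)^{2/7}$.

## 6 Concluding remarks

1. Knowing the intensities would not improve any of these rates, because the lower bounds use binary images.

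2. The proofs use the observations only through an upper bound on the variance in (3) and through Kullback–Leibler divergences. The theorems therefore hold for any known linear operator $\mathcal A$ with $\|\mathcal Aq\|\asymp\|\mathcal Rq\|$ on $L_2(B)$. In that case $Z(\varphi)$ is obtained from the Riesz representation theorem.

3. The estimator needs $r$, $M$ and $\sigma$, but no information on curvature or smoothness. Its constants are chosen to make the proofs short, and we have not studied its numerical behavior.

4. Sharp constants, nonconvex edges, incomplete data, and integrals over planes of dimension two or more are not covered.

## Appendix

### Proof of Lemma 1

For $x\in C$ we have $C-x\subset T$. For $x\in C^*$ we have $C-x\supset T/(2d+2)$. Since $|C^*|=2^{-d}|C|$, formula (2) gives the first relation in (4).

In suitable coordinates, $T\subset\{|x_1|\le\lambda,\ |x_d|\le h\}$. Integrating $|x|^{1-d}$ over the other $d-2$ coordinates gives a multiple of $(x_1^2+x_d^2)^{-1/2}$. The integral of this function over the rectangle is $\lesssim h\ln(2+\lambda/h)$.

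Conversely, $K-K$ contains the ball of radius $\lambda$ in $u^\perp$. By (ii), $(3/r)T$ contains the cylinder $\{|\pi x|\le\lambda,\ |x_d|\le h\}$. The ball $rhB$ inside it contributes $\gtrsim h$ to the integral. If $\lambda>h$, the part where $|\pi x|>h$ contributes $\gtrsim h\ln(\lambda/h)$. This proves (4).

The upper bound in (5) follows from (i) and homogeneity. Fact (iv) with $Q=C(u,th)$ gives $|C(u,h)|\le(d/t)|C(u,th)|$. Together with the first relation in (4), this proves the lower bound. ∎

### Proof of Lemma 2

Let $T^\circ$ be the polar body of $T$. John's theorem gives $|T^\circ|\asymp1/|T|\asymp1/|C|$.

(a) If $\operatorname{wid}_wC\le s$, the segment $[0,w]$ lies in $sT^\circ$. The measure in question is therefore at most $|sT^\circ|/|B|$.

(b) Let $a\in(rh/16)T^\circ$. By (ii), $|a|\le1/16$. For $y\in G$ put $m(y)=\max(h,\Delta_u(y))$. By (i), $y-x_u\in(m(y)/h)T$, so $|\langle y-x_u,a\rangle|\le m(y)/16$.

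Extend $g$ and $\Delta$ homogeneously to non-unit vectors. Then
$$0\le g(u+a)-\langle x_u,u+a\rangle\le\max_{y\in G}\{-\Delta_u(y)+m(y)/16\}\le h/16 .$$
Hence $|\Delta_{u+a}(y)-\Delta_u(y)|\le m(y)/8$. Dividing $u+a$ by its length changes $\Delta_{u+a}(y)$ by at most $\frac1{15}\cdot\frac98m(y)$. Thus $(u+a)/|u+a|\in A(u,h)$.

The part of $2B$ in the cone over $A(u,h)$ therefore contains $u+(rh/16)T^\circ$. Comparing volumes proves (b).

(c) We have $u+w\ne0$, since every width of $G$ exceeds $2h$. Let $x$ belong to both caps. For $y\in G$,
$$\Delta_u(y)+\Delta_w(y)\le2h+\langle x-y,u+w\rangle\le2h+2\Delta_v(y).$$
So $C(v,h)$ lies in $C(u,4h)$ and in a slab of thickness $4h$ orthogonal to $w$. By (iv) and (i),
$$|C(v,h)|\le4^{d+1}d\,h\,|C(u,h)|/\operatorname{wid}_wC(u,h).$$
The last inequality of the lemma follows from the first relation in (4), because $T(v,h)\subset4T(u,h)$. ∎

### Proof of Lemma 3

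Let $x$ be admissible and put $t=\langle x,u\rangle$. A line parallel to $u$ that meets $G$ does so in an interval of heights $[H^-,H^+]$. Suppose that $H^+\le t+h$ on all such lines through $x+\eta D$. This will hold in both cases below.

On each line, replace $f_0$ by its value at height $t$, and $f_1$ by its value $a\in[1,M]$ at the top of the chord. Since $\int F_i'=0$, the integral of $f\cdot h^{-1}F_i'((\cdot-t)/h)$ along the line becomes
$$a\Big\{F_i\Big(\frac{H^+-t}h\Big)-F_i\Big(\frac{H^--t}h\Big)\Big\},\tag{10}$$
or zero if the line misses $G$. By the Lipschitz condition, the error is at most $c_14^ih$, where $c_1=c_1(d,r,M)$.

Choose $h_0\le r/2$ with $c_1h_0\le1/8$. This fixes $\Lambda$ and $\eta$. For $i\ge1$ we have $4^ih\le\kappa\lambda_D\le2\kappa\Lambda$. If $\kappa$ is small, it follows that for every $i\ge0$ the error is at most $1/8$ and $2^{i+1}h\le r$.

(a) By (ii),
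$$\eta D+[0,\beta h]u\subset(3\beta/r)T(u,h)\subset T(u,h/2)/(2d+2).$$
By (iii), $x+\eta D+[0,\beta h]u\subset C(u,h/2)\subset(1-r)B$. Hence $x$ is admissible. On each line through $x+\eta D$ we have $H^-\le t$ and $\beta h\le H^+-t\le h$. So (10) is at least $1$, which proves (a).

(b) Suppose that no such $y$ exists. Then $H^+\le t$ on each of the lines, and the first term of (10) is nonpositive. The second term vanishes if $i=0$. If $i\ge1$, it is $\lesssim2^i$, and it vanishes unless $H^+-H^-\le2^ih$.

The chord length $H^+-H^-$ is a concave function on $\pi G$ with maximum at least $2r$. Since $\pi G$ has diameter at most $2$, the chord length is at least $r$ times the distance to $\partial(\pi G)$. The lines that contribute thus lie within $2^ih/r$ of $\partial(\pi G)$.

The points of a convex set within distance $s$ of its boundary occupy volume $O(s)$ in any unit ball. Mapping $\eta D$ to the unit ball, we find that these lines have $\rho_{\eta D}$-measure $O(2^ih/(r\eta\lambda_D))$. Their total contribution is at most
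$$c_2\,4^ih/(\eta\lambda_D)\le c_2\kappa/\eta,$$
where $c_2$ does not depend on $\kappa$. For small $\kappa$ this is at most $1/8$. Then $\int f\varphi_x\le1/4$, a contradiction. ∎

### Two auxiliary lemmas

Let $E\subset u^\perp$ be an ellipsoid with centered translate $D$, and let $V$ be an interval. Say that $(E,V)$ *fits* $(u,h)$ if, with $K=K(u,h)$,
$$K\subset E,\qquad D\subset\Lambda(K-K),\qquad[-h/2,0]\subset V-g(u)\subset[-2\Lambda h,2\Lambda h].$$
In that case also $K-K\subset2D$. The initial pair $(E_0,V_0)$ fits $(u,h_0)$, by (ii) and the choice of $\Lambda$.

**Lemma 4** *Suppose that $(E_j,V_j)$ fits $(u,h_j)$, and that $|Z(\varphi)-\int f\varphi|<1/4$ for all probes used at step $j$. Then the step is completed, $0\le g(u)-t_j\le h_j/4$, and $(E_{j+1},V_{j+1})$ fits $(u,h_{j+1})$.*

*Proof.* Write $h=h_j$, $K=K(u,h)$, $K'=K(u,h/2)$ and $P=C^*(u,h/2)$. By Lemma 3(a), $P\subset S_j$. Since $P$ contains a point of depth at most $h/4$, we get $t_j\ge g(u)-h/4$. Lemma 3(b) gives $t_j\le g(u)$. These bounds give the required inclusions for $V_{j+1}$. Together with Lemma 3(b) they also give
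$$\pi P\subset Q_j\subset K+\eta D_j\subset K+\beta(K-K).$$
Hence $Q_j-Q_j\subset2(K-K)\subset4(K'-K')$. By John's theorem,
$$D_{j+1}\subset\tfrac{3d}2(Q_j-Q_j)\subset\Lambda(K'-K').$$
Finally, $C(u,h/2)\subset2P-P$, so $K'\subset2Q_j-Q_j\subset E_{j+1}$. ∎

Call $w$ a *neighbor* of $u$ at depth $h$ if $C(w,h)\subset C(u,4h)$ and $C(u,h)\subset C(w,4h)$. Let $\Phi(u,h)$ consist of all probes at depth $h$ that can be used for a neighbor $w$ of $u$ with a pair fitting $(w,h)$. This family is not random. Put
$$\Omega(u,h)=\Big\{\sup_{\varphi\in\Phi(u,h)}\Big|Z(\varphi)-\int f\varphi\Big|<1/4\Big\}.$$

**Lemma 5** *For $h\le h_0$, $\ \mathbb P(\Omega(u,h)^c)\lesssim e^{-cI(u,h)}$.*

*Proof.* The symbols $C,T,K,\lambda,I$ refer to $(u,h)$.

*Coordinates.* Let $U$ map the unit ball of $\mathbb R^{d-1}$ linearly onto the John ellipsoid of $K-K$. For a probe with parameters $w,D,x$, let $U'$ map that ball onto $\eta D$. Introduce two coordinate systems by
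$$y=x_u+Uq+htu=x+U'q'+ht'w .$$
By (i), (ii) and the definitions, each linear part maps the unit ball of $\mathbb R^d$ to a set between two constant multiples of $T$. Also $x-x_u$ lies in a constant multiple of $T$. Hence the affine map $L:(q,t)\mapsto(q',t')$ and its inverse have bounded coefficients.

Comparing the second smallest singular values of the two linear parts gives $\lambda_D\asymp\lambda$. So the index $i$ of the probe satisfies $4^i\asymp\lambda/h$. It takes boundedly many values, and we may fix one of them. Furthermore,
$$|\partial q'/\partial t|\le h/(\eta\lambda_D)\lesssim4^{-i}.\tag{11}$$
The probe equals $a\cdot\psi\circ L$, where $\psi(q,t)=\rho(q)F_i'(t)$ and $a\asymp1/|C|$.

Parametrize $L$ by its coefficients, multiplying those in (11) by $4^i$. The parameters lie in a bounded set, and $|\det L|\gtrsim1$ on a neighborhood of this set of fixed radius. On that neighborhood, Cramer's rule shows that $L^{-1}$ also satisfies (11).

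*Variance.* For functions of $(q,t,s)\in\mathbb R^{d+1}$ put
$$\|\Psi\|_*^2=\int\big(16^{-i}|\nabla_q\Psi|^2+|\nabla_{t,s}\Psi|^2\big).$$
By (11) and the chain rule, $\|\Psi\circ L\|_*\lesssim\|\Psi\|_*$, where $L$ leaves $s$ unchanged.

The trace inequality bounds $\int|\xi||\hat\varphi|^2$ by a multiple of the Dirichlet integral of any smooth, compactly supported extension of $\varphi$ to $\mathbb R^{d+1}$. Use $hs$ as the extra variable, and note that $h\|U^{-1}\|\lesssim4^{-i}$. By (3),
$$\operatorname{Var}Z(\varphi)\lesssim\sigma^2|K|\,\|\Psi\|_*^2\qquad\text{if }\varphi(y)=\Psi(q,t,0).\tag{12}$$

For $i=0$, let $\Psi$ be a fixed smooth, compactly supported extension of $\psi$. For $i\ge1$, put $\Psi=\rho(q)m(t,s)$, where $m=F_i'(\tau)$ and $\tau=(t^2+s^2)^{1/2}$. The function $m$ is bounded, constant for $\tau\le1$ and zero for $\tau\ge2^i$. It satisfies
$$|\nabla^km|\lesssim i^{-1}(1+\tau)^{-k},\qquad k=1,2 .$$
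Each of $m$, $4^{-i}tm$, $\partial_tm$ and $t\partial_tm$ is therefore bounded, with gradient $\lesssim i^{-1}(1+\tau)^{-1}+4^{-i}$. Integration over $\tau\le2^i$ gives
$$\|\Psi\|_*^2+\|X\Psi\|_*^2\lesssim1/(1+i)\tag{13}$$
for each of the vector fields
$$X=\partial_{q_k},\quad q_l\partial_{q_k},\quad4^{-i}t\partial_{q_k},\quad\partial_t,\quad q_k\partial_t,\quad t\partial_t .$$
For $i=0$, (13) is immediate.

*The supremum.* Since $L^{-1}$ satisfies (11), the derivative of $\Psi\circ L$ in any parameter is a combination of the functions $(X\Psi)\circ L$ with bounded coefficients. By (4),
$$\frac{\sigma^2|K|}{|C|^2(1+i)}\asymp\frac1I .$$
Thus (12) and (13) show that the centered Gaussian process associated with $|C|^{-1}\psi\circ L$ has standard deviation $\lesssim I^{-1/2}$. On parameter balls of a fixed radius it is Lipschitz in $L_2(\mathbb P)$, with a constant of the same order.

By Dudley's entropy bound, the expected supremum of its absolute value is $\lesssim I^{-1/2}$. Borell's inequality completes the proof (van der Vaart and Wellner 1996, Corollary 2.2.8 and Proposition A.2.1). ∎

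### Proof of Theorem 1

Suppose that $\Omega(u,h_l)$ holds for all $l\le j$, where $j\le J$. Then Lemma 4 applies at steps $0,\dots,j$. Whatever happens later, step $l$ moves the estimate by at most $h_l$. Therefore
$$|\hat g(u)-g(u)|\le h_j/4+\sum_{l>j}h_l\le2h_j.\tag{14}$$

The error never exceeds $2$. So we may assume that $t$ exceeds a large constant and that $t\,h_G(u)\le2$. Let $j$ be the first index with $2h_j\le t\,h_G(u)$. Then $h_j\asymp t\,h_G(u)$, and $j\le J$ because $h_G(u)\gtrsim\sigma^2$. By (5), $I(u,h_l)\gtrsim2^{j-l}t$ for $l\le j$. Lemma 5 gives
$$\sum_{l\le j}\mathbb P(\Omega(u,h_l)^c)\lesssim e^{-ct},\tag{15}$$
which proves the first claim.

Whenever $(E_l,V_l)$ fits $(u,h_l)$, formula (4) gives $\hat I_l\asymp I(u,h_l)$. If the interval misses $g(u)$, then by Lemma 4 there is a first $l\le m$ at which $\Omega(u,h_l)$ fails. The pair still fits at that step, so $I(u,h_l)\gtrsim z$. Summing Lemma 5 over all indices with this property, and using (5), gives the coverage bound.

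Finally, let $t$ exceed a large multiple of $z$. Outside the events in (15) we then have $m\ge j$, so the length is at most $t\,h_G(u)$. Integration in $t$ bounds the expected length. ∎

### Proof of Theorem 2

Removing $C(u,h)$ from a binary image changes the law of the data by Kullback–Leibler divergence $I(u,h)/2$. We use the two-point bound (Tsybakov 2009, Section 2.4): if two laws have divergence at most $1/2$ and their parameters differ by $s$, the average of the two $p$-th power risks is $\gtrsim s^p$. Applied to $G$ and $G\cap\{\Delta_u\ge h_G(u)\}$, it gives the lower bound.

For the upper bound, by Theorem 1 it suffices to prove that
$$h_{G'}(w)\lesssim h_G(w)\quad\text{for all }w\text{ and all bodies }G'\text{ arising in }\mathcal F(G,h_G).\tag{16}$$

Let $h\le r$ and $x\in C^*(w,h)$. Suppose that $\Delta_v(x)\le h_G(v)$ for some $v$. By (iii), the cap $C(v,h_G(v))$ then contains one half of the symmetric body $x+T(w,h)/(2d+2)$. The two halves are congruent, and $T(w,h)$ contains a translate of $C(w,h)$. The triangle inequality for $\|\mathcal R\,\cdot\|$ therefore gives $I(w,h)\lesssim I(v,h_G(v))=1$.

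By (5), this is impossible for $h=b\,h_G(w)$ with $b$ a large constant. For this $h$, the set $C^*(w,h)$ lies in $G'$, and hence in the cap of $G'$ of depth $h$ in direction $w$. That cap has information at least $2^{-d-1}I(w,h)$, which exceeds $1$ for large $b$. This proves (16). ∎

### Proof of Theorem 3

For $p<\infty$, integrate the moment bound from Theorem 1 over $u$.

Taking $N=1$ in (9) gives $\|h_G\|_\infty\le\varepsilon_G$. Any $N$ disjoint caps of depth $h$ have disjoint cells. By Lemma 2(b), whose proof also covers $h=r$, one of them has volume $\gtrsim Nh^d$. For the caps in (9), formula (4) then gives $Nh^{d+1}\lesssim\sigma^2(1+\ln N)$. Hence $\varepsilon_G\lesssim\sigma^{2/(d+1)}$.

It remains to bound the Hausdorff risk.

*Step 1: reduction to cells.* For $h=h_j$, choose a maximal family of directions $v_l$ whose cells $A(v_l,h)$ are disjoint. It is finite by Lemma 2(b). Every cell meets one of the chosen cells. By (6), every direction is therefore a neighbor of some $v_l$.

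Put $\Omega(h)=\bigcap_l\Omega(v_l,h)$. If $\Omega(h_0),\dots,\Omega(h_j)$ hold, then (14) holds for all $u$ simultaneously.

For $w\in A(v_l,h)$ we have $|C(w,h)|\asymp|C(v_l,h)|$ and $I(w,h)\asymp I(v_l,h)$. Lemmas 5 and 2(b) yield
$$\mathbb P(\Omega(h)^c)\lesssim\int h^{-d}|C(w,h)|\,e^{-cI(w,h)}\,d\omega(w).\tag{17}$$

*Step 2: counting cells with little information.* Put $\varepsilon=2\varepsilon_G$ and $d\mu(w)=\varepsilon^{-d}|C(w,\varepsilon)|\,d\omega(w)$. By (9), $I(w,\varepsilon)>1$ for every $w$. We claim that
$$\mu\{w:I(w,\varepsilon)\le t\}\lesssim t^{d+1}e^t,\qquad t\ge1.\tag{18}$$

Among the caps of depth $\varepsilon$ with information at most $t$, choose a maximal disjoint family $C(u_l,\varepsilon)$. By (9) it has fewer than $e^t$ members. If $I(w,\varepsilon)\le t$, then $C(w,\varepsilon)$ meets some $C(u_l,\varepsilon)$. Apply Lemma 2(c) to this pair in both orders. Since $I(v,\varepsilon)>1$, we obtain
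$$\operatorname{wid}_wC(u_l,\varepsilon)\lesssim t\varepsilon,\qquad|C(w,\varepsilon)|\lesssim t|C(v,\varepsilon)|\lesssim t|C(u_l,\varepsilon)|.$$
By Lemma 2(a), the directions $w$ attached to one $u_l$ have $\mu$-measure $\lesssim t^{d+1}$. This proves (18).

*Step 3: summation.* Let $h/\varepsilon$ exceed a large constant. By (i), (5) and (18), the right side of (17) is
$$\lesssim\int e^{-c(h/\varepsilon)I(w,\varepsilon)}d\mu(w)\lesssim\sum_{n\ge1}(n+1)^{d+1}e^{n+1}e^{-cnh/\varepsilon}\lesssim e^{-ch/(2\varepsilon)}.\tag{19}$$
Summing over scales as in (15) gives $\mathbb P\{\|\hat g-g\|_\infty>t\varepsilon_G\}\lesssim e^{-ct}$. Integration in $t$ finishes the proof. ∎

### Proof of Theorem 4

*Upper bounds.* For $p<\infty$, combine (16) with Theorem 3.

Now let $G'$ arise in $\mathcal F(G,\varepsilon_G)$, and let $(2d+2)\varepsilon_G/r\le h\le h_0$. By (ii) and (iii), every point of $C^*(w,h)$ is at distance at least $\varepsilon_G$ from $\partial G$, so it lies in $G'$. The cap of $G'$ of depth $h$ in direction $w$ therefore contains $C^*(w,h)$ and is contained in $C(w,2h)$. Its volume and information are comparable to those of $C(w,h)$. Thus (17), written for $G'$, is again bounded as in (19), and the risk at $G'$ is $\lesssim\varepsilon_G$.

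*Lower bound in the Hausdorff metric.* Choose $h>\varepsilon_G/2$ and $N$ caps as in (9). For a small constant $\delta$, put $G_l=G\cap\{\Delta_{u_l}\ge\delta h\}$. Since the caps are disjoint, the bodies $G,G_1,\dots,G_N$ are at mutual Hausdorff distance at least $\delta h$. Their indicators belong to $\mathcal F(G,\varepsilon_G)$.

By (5), the divergence between the laws for $G_l$ and $G$ is $\lesssim\delta(1+\ln N)$. For $N=1$, use the two-point bound. For $N\ge2$ and small $\delta$, the divergence is at most $(\ln N)/10$. Theorem 2.5 of Tsybakov (2009) then shows that any estimator errs by at least $\delta h/2$ at one of these bodies, with probability bounded below.

*Lower bound for $p<\infty$.* The caps $C(u,h_G(u))$ may overlap heavily. We select disjoint ones whose cells carry a fixed fraction of $\int h_G^p\,d\omega$.

Let $a(u)$ be the largest integer power of $2$ not exceeding $h_G(u)$. This function takes finitely many values. Put $\alpha=1/(2d)$, and let $b\ge4$ be a large constant. Say that $u$ *absorbs* $w$ if
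$$\Delta_w(y)\le b\,a(u)\big(a(u)/a(w)\big)^\alpha\qquad\text{for all }y\in C(u,a(u)).$$
Each direction absorbs itself. Choose $u_1,u_2,\dots$ successively, with $u_k$ maximizing $a$ among the directions not absorbed by its predecessors. Write $a_k=a(u_k)$, $C_k=C(u_k,a_k)$ and $A_k=A(u_k,a_k)$. The sequence $a_k$ is nonincreasing.

We first show that the caps $C_k$ are disjoint. Suppose that $C_k$ meets $C_n$, where $k<n$. Then $\Delta_{u_n}\le a_k$ at some point of $C_k$. Since $u_k$ does not absorb $u_n$,
$$\operatorname{wid}_{u_n}C_k\ge(b-1)a_k .$$
Apply Lemma 2(c) to $u_k$ and $u_n$ at depth $a_k$. Since $I(u_k,a_k)\le1$, the resulting direction $v$ satisfies $I(v,a_k)\lesssim1/b$. By the upper bound in (5), $a(v)\ge4^{1/\alpha}a_k$ if $b$ is large enough.

By the choice of $u_k$, the direction $v$ must have been absorbed by some $u_l$ with $l<k$. For $y\in C_l$, Lemma 2(c) now gives
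$$\Delta_{u_k}(y)\le2a_k+2\Delta_v(y)\le2a_k+\tfrac b2\,a_l(a_l/a_k)^\alpha\le b\,a_l(a_l/a_k)^\alpha .$$
Thus $u_l$ absorbs $u_k$, a contradiction.

The caps are therefore disjoint. Their volumes are bounded below, so the selection terminates with every direction absorbed.

If $w$ is first absorbed by $u_k$, then $a(w)=2^{-n}a_k$ for some $n\ge0$, and $\operatorname{wid}_wC_k\le b\,2^{n\alpha}a_k$. By Lemma 2(a) and (b), the directions with given $k$ and $n$ have measure $\lesssim2^{n/2}\omega(A_k)$. Since $p\ge1$,
$$\int h_G^p\,d\omega\lesssim\sum_k\sum_{n\ge0}2^{-np+n/2}a_k^p\,\omega(A_k)\lesssim\sum_ka_k^p\,\omega(A_k).\tag{20}$$

We finish with Assouad's argument. Remove each cap $C_k$ from $G$ independently with probability $1/2$, and let $G'$ be the closure of what remains. Then $\mathbf 1_{G'}\in\mathcal F(G,h_G)$. Let $w\in A_k$. By the definition of a cell,

- if $C_k$ is kept, then $x_{u_k}\in G'$ and $g'(w)\ge g(w)-a_k/4$;
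- if $C_k$ is removed, then $g'(w)\le g(w)-3a_k/4$.

Given all the other choices, the two laws have divergence $I(u_k,a_k)/2\le1/2$. By the two-point bound, the Bayes risk of any estimator at $w$ is $\gtrsim a_k^p$. The cells $A_k$ are disjoint, so integration over $w$ and (20) give
$$\sup_{\mathcal F(G,h_G)}\mathbb E\|\tilde g-g'\|_p^p\gtrsim\sum_ka_k^p\,\omega(A_k)\gtrsim\|h_G\|_p^p.\qquad∎$$
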